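# Optimal hybrid learning in quantum-accessible environments that only run forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amplitude amplification speeds up reinforcement learning only if the agent can erase its record of an epoch. Existing hybrid agents achieve this by fixing all actions before the epoch starts, and other algorithms assume that the environment can be run backwards. We determine the speedup that remains when the agent reacts to its percepts and the environment only runs forward. We consider deterministic strictly epochal environments with $L$ steps per epoch, and classical agents that update their policy only after rewarded epochs. Suppose that such an agent learns after $\langle T\rangle_c$ epochs and $\langle J\rangle$ rewards on average, and that coherence lasts for $k$ epochs. We construct a hybrid agent that has exactly the same distribution of rewarded histories and learns in

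$$O\Big(\min\Big\{\langle T\rangle_c,\ \sqrt{\lambda\langle T\rangle_c\langle J\rangle}+\lambda\langle T\rangle_c/k\Big\}\Big)$$

epochs on average. Here $\lambda=L$ if the agent may supply the registers into which percepts are written, and $\lambda=2^{nL}$ if $n$-bit percepts arrive in fresh registers. For both kinds of access, we prove that this is optimal in the worst case, up to a universal constant, among all quantum agents with the same coherence. In particular, some reactive agents admit no more than a constant-factor speedup while coherence is limited to $O(L)$ epochs, however rare the rewards are.

## I. Introduction

A reinforcement learning agent improves its behavior by exchanging actions, percepts and rewards with an environment. If this exchange can take place in superposition, rewarded action sequences can be found quadratically faster [1]. Hamann and Wölk [2] turned this into a bound on the whole learning process. Their hybrid agent learns the same policies as a given classical agent, in $O(\sqrt{\langle T\rangle_c\langle J\rangle})$ epochs. For rare rewards, it retains a gain proportional to $k$ when only $k$ epochs can be played coherently. The agent has been demonstrated experimentally [3], and related agents treat changing environments [4, 5].

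The analysis in [2] requires that all actions of an epoch be chosen in advance. This excludes an agent that responds usefully to a situation it has never met, for example by following signposts through an unknown maze. The difficulty lies in erasure. Different branches interfere only after their percepts have been removed from memory, and a reactive agent needs its earlier percepts in order to remove the later ones. Quantum algorithms for general policies therefore assume access to the inverse of the dynamics [6, 7]. An environment that presents its steps in a fixed order offers no such access.

In this paper, we find the cost of doing without it. We also find the cost of dropping a second assumption of the framework, called register hijacking [1, 8], which lets the agent choose the initial state of the percept registers. In both cases, an epoch can be erased at a cost of about $\lambda$ further epochs. Inserting this into amplitude amplification [9] would multiply the learning time by $\lambda$. We show that a factor $\sqrt\lambda$ suffices for unlimited coherence, while the term caused by limited coherence grows by the full factor $\lambda$. Our main result is that both losses are unavoidable.

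Tang and Wright [10] proved that amplitude amplification for general high-dimensional unitaries gives no speedup without inverses; see [11, 12] for further bounds. Conversely, in-place permutation oracles allow a quadratic speedup without inverses [13]. These results do not decide our question. With register hijacking, every step of our environments is its own inverse, and the only obstacle is the order of the steps.

Our lower bound uses an inner-product argument [14] with a purified environment [15]. Its central step is an operator inequality stating that one epoch can undo only a bounded amount of progress along a chain of hints. Read backwards in time, this resembles the sequential hardness of hash chains [16]. We handle limited coherence by a reduction to heralded noise, following [17], and by a damping argument in the spirit of [18, 19].

Sec. II defines the classical agents and Sec. III the quantum access. Sec. IV describes the hybrid agent, and Sec. V contains the upper and lower bounds. We conclude in Sec. VI. Three lemmas are proved in the appendices.

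## II. Classical reinforcement learning with reactive policies

In a deterministic strictly epochal (DSE) environment, an epoch has $L\ge2$ steps. In step $t$, the agent chooses an action $a_t$ from a finite set and receives a percept $s_t(a_1,\dots,a_t)\in\{0,1\}^n$. The functions $s_t$ are unknown to the agent and are the same in every epoch. The reward is communicated as part of the percepts. An epoch is *rewarded* if its reward is positive.

### A. Policies

A policy may choose each action at random, depending on all earlier actions and percepts of the epoch. Every such policy is a mixture of finitely many deterministic ones. We can therefore describe it by a seed $\omega$, drawn from a known distribution $\mu$, and known functions

$$a_t=\pi_t(\omega,s_1,\dots,s_{t-1}).\tag{1}$$

In a given environment, the seed determines the percept sequence $\vec s(\omega)$ and the actions. The *winning probability* $Q$ is the probability that the epoch is rewarded. The planning agents of [2] are those for which $\pi_t$ depends only on $\omega$.

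### B. Rewarded histories

The *rewarded history* lists the actions and percepts of all rewarded epochs so far. As in [2], we assume that it determines the current policy. We also assume that it determines whether learning has finished. For example, learning may finish when $Q$ reaches a threshold.

Let $T$ and $J$ be the numbers of epochs and of rewarded epochs until then, and let $Q_j$ be the winning probability after $j$ rewards. The classical learning time is

$$\langle T\rangle_c=\Big\langle\sum_{j=0}^{J-1}\frac1{Q_j}\Big\rangle ,\tag{2}$$

which we assume to be finite. Throughout, a *classical agent* is an agent with these properties.

## III. Quantum access without time reversal

### A. The interaction

In step $t$ of a quantum epoch, the agent hands an action register to the environment. The environment applies

$$|a_1,\dots,a_t\rangle|y\rangle\mapsto|a_1,\dots,a_t\rangle|y\oplus s_t(a_1,\dots,a_t)\rangle\tag{3}$$

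to the action registers received so far and to a percept register. It then sends the percept register to the agent. Between steps, the agent may apply any operation to the registers that it holds. After step $L$, the environment returns all action registers. Epochs are played one after another, and their number is the cost.

We distinguish two kinds of access.

- With **writable access**, the agent supplies each percept register in a state of its choice. We set $\lambda=L$.
- With **fresh access**, the environment supplies each percept register in the state $|0\rangle$. We set $\lambda=2^{nL}$.

An agent has *coherence* $k$ if its interaction is divided into windows of at most $k$ epochs, between which its memory is classical. The length of each window is chosen at its start. We write $k=\infty$ for an agent without this restriction.

### B. Playing and erasing

**Lemma 1.** *For every policy, one epoch implements the isometry*

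$$\mathsf{Play}:\ |\omega\rangle\mapsto|\omega\rangle|\vec s(\omega)\rangle .\tag{4}$$

*This isometry can be inverted exactly on its image. With writable access, the inversion takes $\lambda$ epochs. With fresh access, it takes a random number of epochs, which is independent of the state and has mean less than $\lambda$.*

*Proof.* To play, the agent computes each action from Eq. (1) and stores each percept in a blank register. When the action registers come back, it clears them by evaluating Eq. (1) again.

With writable access, it erases $s_L,s_{L-1},\dots,s_1$ in this order, using one epoch for each. To erase $s_t$, it plays the actions $a_1,\dots,a_t$, which it can still compute, followed by fixed actions. In step $t$ it supplies the register holding $s_t$. In all other steps it supplies a uniform superposition, on which Eq. (3) acts trivially. It then clears the returned action registers.

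With fresh access, we use uncomputation by measurement (see, e.g., [20]). The agent measures the $nL$ percept qubits in the Hadamard basis. The outcome $v$ is uniform for every state in the image of Eq. (4), and it leaves a phase $(-1)^{v\cdot\vec s(\omega)}$. The agent plays and measures again until the sum of all outcomes modulo two is zero. The phases then cancel. Each measurement ends the process with probability $2^{-nL}$. ∎

For a planning agent with writable access, all percepts can be erased in a single epoch. The same holds for any agent if epochs can be run backwards. In these cases, the upper bound below holds with $\lambda=1$ and has the scaling found in [2].

## IV. Description of the hybrid learning agent

The agent plays many epochs for each epoch that it erases. This is possible because all unrewarded registers are in the same quantum state, so most of them can be discarded without loss of coherence.

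Fix the current policy and set

$$D=\max\{\lambda,16\},\qquad|\mu\rangle=\sum_\omega\sqrt{\mu(\omega)}\,|\omega\rangle .$$

Define an isometry from one seed register to $D$ seed registers by

$$|\mu\rangle\mapsto|\mu\rangle^{\otimes D},\qquad|\phi\rangle\mapsto\frac1{\sqrt D}\sum_{i=1}^D|\mu\rangle^{\otimes(i-1)}|\phi\rangle|\mu\rangle^{\otimes(D-i)}\quad\text{for }\phi\perp\mu.\tag{5}$$

It does not depend on the environment. Sharing one excitation among $D$ registers enhances a transition amplitude by $\sqrt D$, as in collective emission [21].

An **attempt of order $m$** starts with one register in the state $\mathsf{Play}|\mu\rangle$ and repeats the following steps $m$ times.

1. Erase the percepts of this register, using Lemma 1.
2. Apply Eq. (5), and then apply $\mathsf{Play}$ to each of the $D$ registers.
3. Measure whether at least two registers are rewarded. If so, measure which ones are rewarded, read out the first of them, and stop.
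4. Otherwise, coherently write the position of the rewarded register into an index register, using $0$ if there is none. Controlled on the index, swap the rewarded register into position 1.
5. Controlled on register 1 being rewarded, apply a unitary that maps the index state $D^{-1/2}\sum_{i=1}^D|i\rangle$ to $|0\rangle$. Discard everything except register 1.

At the end, the remaining register is read out. The attempt *succeeds* if it returns a rewarded epoch. It is abandoned if its erasures would take more than $2mD$ epochs in total. An attempt therefore lasts at most $1+3mD\le4mD$ epochs.

**Lemma 2.** *Let $0<Q<1$. The epoch returned by a successful attempt is distributed as a classical epoch conditioned on being rewarded, independently of the duration of the attempt. If $m^2DQ\le1/25$, the attempt succeeds with probability at least $m^2DQ/16$.*

The proof is given in App. A.

The hybrid agent does not need to know $Q$. If $k<4D$, it plays classically. Otherwise, let $m_k$ be the largest power of two with $4m_kD\le k$, and let $m_k=\infty$ if $k=\infty$. The agent increases the order geometrically, as in [22], in stages $i=0,1,2,\dots$:

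- In stage $i$, it makes $3200$ attempts of order $m$ for each power of two $m\le\min\{2^i,m_k\}$.
- Before each attempt of order $m$, it plays $4mD$ classical epochs.
- As soon as it obtains a rewarded epoch in either way, it applies the update rule of the classical agent and returns to stage $0$.

Each attempt fits into one window, so this agent has coherence $k$. We have not optimized the constants.

## V. Analysis of the hybrid agent

We first show that the hybrid agent learns the same policies as the classical agent. We then bound its learning time and prove that the bound is optimal.

### A. Distribution of rewarded histories

**Theorem 1.** *For every DSE environment, every classical agent as in Sec. II, and either kind of access, the hybrid agent and the classical agent have the same distribution of rewarded histories.*

*Proof.* Suppose that the two agents have the same rewarded history, and hence the same policy. For the classical agent, the next rewarded epoch is a classical epoch conditioned on being rewarded. The same holds for the hybrid agent, whether it finds this epoch classically or in an attempt, by Lemma 2. The claim follows by induction on the number of rewards. ∎

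### B. Learning time

**Theorem 2.** *There is a universal constant $C$ such that, in the setting of Theorem 1, the hybrid agent with coherence $k\in\{1,2,\dots,\infty\}$ has average learning time*

$$\langle T\rangle_q\le C\min\Big\{\langle T\rangle_c,\ \sqrt{\lambda\langle T\rangle_c\langle J\rangle}+\frac{\lambda\langle T\rangle_c}{k}\Big\}.\tag{6}$$

*Proof.* Let $t(Q)$ be the expected number of epochs until the next reward is found. The agent never spends more epochs on attempts than on classical play, so $t(Q)\le2/Q$. We claim that also

$$t(Q)=O\Big(\sqrt{D/Q}+\frac D{kQ}\Big).\tag{7}$$

If $DQ>1/25$ or $k<4D$, this follows from $t(Q)\le2/Q$. Otherwise, let $m_*$ be the largest power of two with $m_*^2DQ\le1/25$. Stage $i$ takes $O(D\min\{2^i,m_k\})$ epochs. There are two cases.

Suppose that $m_*\le m_k$. Since $m_*^2DQ>1/100$, an attempt of order $m_*$ succeeds with probability at least $1/1600$. Every stage with $2^i\ge m_*$ therefore fails with probability at most $e^{-2}<1/4$. The bound on the cost of a stage at most doubles from one stage to the next. Hence $t(Q)=O(Dm_*)=O(\sqrt{D/Q})$.

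Suppose that $m_k<m_*$. The stages with $2^i<m_k$ cost $O(Dm_k)$ in total. Each later stage costs $O(Dm_k)$ and succeeds with probability at least $m_k^2DQ/16$. Hence $t(Q)=O(1/(m_kQ))$. Since $m_k>k/(8D)$, this proves Eq. (7).

We now sum over the intervals between rewards, as in [2]. By Theorem 1, the sequence $Q_0,\dots,Q_{J-1}$ has the same distribution for both agents. Eq. (2) and the Cauchy–Schwarz inequality give

$$\Big\langle\sum_{j<J}Q_j^{-1/2}\Big\rangle\le\sqrt{\langle J\rangle\langle T\rangle_c}.$$

The two bounds on $t(Q)$, together with $D\le16\lambda$, yield Eq. (6). ∎

### C. Optimality

The hard environments have $J$ wings with $N$ corridors each. The first action selects a corridor $c=(j,x)$, and all later actions are bits. Each wing $j$ has one marked corridor $(j,x_j)$, and each corridor has a key $\kappa_c$. All marks and keys are independent and uniformly random.

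**Writable access.** A key consists of $\ell=L-1$ bits $\kappa_{c,1},\dots,\kappa_{c,\ell}$. The agent is *on track* in step $t$ if $a_{i+1}=\kappa_{c,i}$ for all $i<t$. For $t\le\ell$, the percept is $\kappa_{c,t}$ if the agent is on track, and $0$ otherwise. The last percept is the reward. It equals $1$ exactly if the agent is on track and the corridor is marked. For $n>1$, the percepts are padded with zeros.

**Fresh access.** A key consists of $nL-1$ bits. The percept sequence is $\kappa_c$ followed by the reward bit, whatever the later actions are. The reward is $1$ exactly if the corridor is marked.

Consider the classical agent that, after $j-1$ rewards, picks a uniformly random corridor in wing $j$ and always repeats its last percept bit as its next action. It finishes after $J$ rewards. In both families it has $Q_j=1/N$ and $\langle T\rangle_c=JN$, and its rewarded history contains all marks.

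**Theorem 3.** *There is a universal constant $C'>0$ with the following property. Let $L,N\ge2$, $n,J\ge1$ and $k\in\{1,2,\dots,\infty\}$, and fix either kind of access. Suppose that a quantum agent with coherence $k$ outputs all marks of the corresponding random environment with probability at least $0.9$. Then its expected number of epochs is at least*

$$C'\min\Big\{\langle T\rangle_c,\ \sqrt{\lambda\langle T\rangle_cJ}+\frac{\lambda\langle T\rangle_c}k\Big\},\qquad\langle T\rangle_c=JN.\tag{8}$$

The theorem applies to every agent that reproduces the classical rewarded histories, so Theorem 2 is optimal in all parameters simultaneously. For $J=1$, it applies to every agent that learns to win with probability $0.9$, by whatever method.

The proof rests on an operator $G$ that measures how little of a key has been used. We purify each key by placing it in a register in the uniform superposition $|+\rangle$, and we take the operations of the agent to be unitary. Fix an epoch and restrict to the subspace in which its first action is $c$. Let $W_1$ and $W_0$ be the isometries that describe the epoch when $c$ is marked and unmarked, respectively. They include the operations of the agent between the steps, and they act on no key other than $\kappa_c$.

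**Lemma 3.** *Let $\epsilon=48/\lambda$. For either kind of access, there is an operator $0\le G\le1$ on the key register, with $G|+\rangle=|+\rangle$, such that for every agent and all $a,b\in\{0,1\}$,*

$$W_0^\dagger GW_0\le G+\epsilon,\qquad\|W_a^\dagger GW_b-W_0^\dagger GW_0\|\le\epsilon.\tag{9}$$

The first inequality is one-sided. A single epoch can lower $G$ from $1$ to almost $0$, but raising it again takes $\Omega(\lambda)$ epochs. We prove the lemma in App. B.

To treat limited coherence, we add *heralded noise of rate $\gamma$*. With probability $\gamma$, at the end of each epoch, the first action is copied into a record that the agent never receives. The agent is told whether this has happened. App. C derives the following bound from Lemma 3.

**Lemma 4.** *Suppose that an agent plays at most $q$ epochs under heralded noise of rate $\gamma\in[0,1]$ and then guesses every mark. Let $w=q/J$. The expected fraction of correct guesses is at most*

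$$\frac1N+10\left[\frac wN\Big(1+\frac{96}\lambda\min\{w,1/\gamma\}\Big)\right]^{1/4}.\tag{10}$$

*Proof of Theorem 3.* Let $\tau$ be the expected number of epochs. Run the agent under heralded noise of rate $\gamma=1/(2k)$, where $\gamma=0$ for $k=\infty$. Repeat each window until it is free of noise. This is possible because the memory at the start of a window is classical. Each repetition is free of noise with probability at least $1/2$, independently of the state. The output distribution is therefore unchanged, and the expected number of epochs is at most $2\tau$.

Stop this agent after $q=\lfloor20\tau\rfloor$ epochs. By Markov's inequality, it still outputs all marks with probability at least $0.8$. Since $N\ge2$, Lemma 4 gives

$$w+\frac{96}\lambda\,w\min\{w,2k\}\ge(0.03)^4N.$$

Either $w=\Omega(N)$, or both $w=\Omega(\sqrt{\lambda N})$ and $w=\Omega(\lambda N/k)$. Eq. (8) follows from $\tau\ge Jw/20$. ∎

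## VI. Conclusions and outlook

We have determined the worst-case cost of reproducing a classical learner in a DSE environment that only runs forward, for agents that learn from rewarded epochs. Up to universal constants, the speedup that can be guaranteed is

$$\max\Big\{1,\ \min\Big\{\sqrt{\frac{\langle T\rangle_c}{\lambda\langle J\rangle}},\ \frac k\lambda\Big\}\Big\}.$$

Planning ahead is thus not needed for a quadratic dependence on the reward probability, and neither is register hijacking. Each assumption does, however, hide a cost. For reactive agents with writable access, a general advantage requires rewards rarer than one in $L$ epochs, and coherence over more than order $L^2$ individual steps. With fresh access, both thresholds become exponential in the length of the percept record. The latter holds even for planning agents, because the hard environment for fresh access ignores all actions after the first.

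These lower bounds concern the worst case, and structured environments may allow cheaper erasure. It would be useful to characterize the cost for a given class of environments. We have also counted only epochs, while the agent of Sec. IV stores $D$ of them at once. Stochastic environments, and agents that learn from unrewarded epochs, are outside the scope of our upper bound.

## References

1. V. Dunjko, J. M. Taylor and H. J. Briegel, Quantum-enhanced machine learning, Phys. Rev. Lett. **117**, 130501 (2016).
2. A. Hamann and S. Wölk, Performance analysis of a hybrid agent for quantum-accessible reinforcement learning, arXiv:2107.14001.
3. V. Saggio et al., Experimental quantum speed-up in reinforcement learning agents, Nature **591**, 229 (2021).
4. A. Hamann, V. Dunjko and S. Wölk, Quantum-accessible reinforcement learning beyond strictly epochal environments, arXiv:2008.01481.
5. O. Sefrin, M. Radons, L. Simon and S. Wölk, Quantum reinforcement learning in dynamic environments, arXiv:2507.01691.
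6. S. Jerbi, A. Cornelissen, M. Ozols and V. Dunjko, Quantum policy gradient algorithms, arXiv:2212.09328.
7. A. Ambainis, J. F. Doriguello and D. Lim, A bit of freedom goes a long way: Classical and quantum algorithms for reinforcement learning under a generative model, arXiv:2507.22854.
8. V. Dunjko, J. M. Taylor and H. J. Briegel, Advances in quantum reinforcement learning, arXiv:1811.08676.
9. G. Brassard, P. Høyer, M. Mosca and A. Tapp, Quantum amplitude amplification and estimation, Contemp. Math. **305**, 53 (2002).
10. E. Tang and J. Wright, Amplitude amplification and estimation require inverses, arXiv:2507.23787.
11. F. Escudero Gutiérrez, J. Lee and S. Zur, Hamiltonian locality testing and certification do not achieve the Heisenberg limit, arXiv:2610.03205.
12. R. R. Allen, M. C. Caro, Y. Chen, T. Gur and A. Lowe, The power of time reversal in Hamiltonian property testing, arXiv:2610.04996.
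13. B. Holman, R. Ramachandran and J. Yirka, Quantum search with in-place queries, arXiv:2504.03620.
14. A. Ambainis, Quantum lower bounds by quantum arguments, J. Comput. Syst. Sci. **64**, 750 (2002).
15. M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO 2019.
16. K.-M. Chung, S. Fehr, Y.-H. Huang and T.-N. Liao, On the compressed-oracle technique, and post-quantum security of proofs of sequential work, EUROCRYPT 2021.
17. Y. Hamoudi, Q. Liu and M. Sinha, The NISQ complexity of collision finding, EUROCRYPT 2024.
18. O. Regev and L. Schiff, Impossibility of a quantum speed-up with a faulty oracle, ICALP 2008.
19. A. Rosmanis, Quantum search with noisy oracle, arXiv:2309.14944.
20. N. Kornerup, J. Sadun and D. Soloveichik, Tight bounds on the spooky pebble game: Recycling qubits with measurements, arXiv:2110.08973.
21. R. H. Dicke, Coherence in spontaneous radiation processes, Phys. Rev. **93**, 99 (1954).
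22. M. Boyer, G. Brassard, P. Høyer and A. Tapp, Tight bounds on quantum searching, Fortschr. Phys. **46**, 493 (1998).
23. R. Bhatia, *Matrix Analysis* (Springer, 1997), Chapter V.

## Appendix A: Success probability of an attempt

We prove Lemma 2. Write $Q=\sin^2\theta$ and $\sigma=\tan\theta>0$. Let $|g\rangle$ and $|b\rangle$ be the normalized parts of $|\mu\rangle$ on rewarded and unrewarded seeds. Then

$$|\mu\rangle=\cos\theta\,(|b\rangle+\sigma|g\rangle),\qquad|\nu\rangle:=\cos\theta\,(|g\rangle-\sigma|b\rangle)$$

are orthonormal. Let $|\tilde g\rangle=\mathsf{Play}|g\rangle$ and $|\tilde b\rangle=\mathsf{Play}|b\rangle$.

*The returned epoch.* Suppose that an iteration starts in the span of $|\tilde g\rangle$ and $|\tilde b\rangle$, as the first one does. After step 2, the state is a permutation-symmetric combination of products of these two vectors. If the attempt continues after step 3, the state has the form

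$$\alpha|\tilde b\rangle^{\otimes D}+\frac\beta{\sqrt D}\sum_{i=1}^D|\tilde b\rangle^{\otimes(i-1)}|\tilde g\rangle|\tilde b\rangle^{\otimes(D-i)}.$$

Steps 4 and 5 turn this into $(\alpha|\tilde b\rangle+\beta|\tilde g\rangle)|\tilde b\rangle^{\otimes(D-1)}|0\rangle$. The discarded registers factor out, and the next iteration starts in the same span.

Consequently, a register that is found to be rewarded is exactly in the state $|\tilde g\rangle$, whatever the earlier outcomes were. Reading it out gives the classical conditional distribution. This proves the first claim.

*One iteration.* Suppose that an iteration starts in a state proportional to $|\tilde b\rangle+z|\tilde g\rangle$ with $\sigma\le z\le1$. Put $u=\sqrt D\,\sigma$, and suppose that $u\le1/4$. After erasure, the state is proportional to $|\mu\rangle+z'|\nu\rangle$, where

$$z'=\frac{z-\sigma}{1+\sigma z}\in[0,z],\qquad z-z'=\frac{\sigma(1+z^2)}{1+\sigma z}\le2\sigma\le\frac u2.$$

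The last step uses $D\ge16$. Expanding Eq. (5) in $|b\rangle$ and $|g\rangle$ gives the new ratio

$$z''=\frac\beta\alpha=\frac{u+\big(1-(D-1)\sigma^2\big)z'}{1-uz'},\qquad z''-z'=\frac{u-(D-1)\sigma^2z'+uz'^2}{1-uz'}.$$

Since $(D-1)\sigma^2\le u^2$, the numerator of $z''-z'$ lies between $u(1-uz')$ and $2u$. Hence $u\le z''-z'\le3u$, and

$$u/2\le z''-z\le3u.\tag{A1}$$

*The whole attempt.* If $m^2DQ\le1/25$, then $Q\le1/400$ and $mu\le1/4$. The initial ratio is $z_0=\sigma\le u$. By induction, Eq. (A1) gives

$$\sigma+iu/2\le z_i\le(3i+1)u\le1\qquad(0\le i\le m).$$

A stop in step 3 is a success. If the attempt were never abandoned, it would therefore succeed with probability at least

$$\frac{z_m^2}{1+z_m^2}\ge\frac{m^2u^2}8\ge\frac{m^2DQ}8.$$

The durations of the $m$ erasures are independent of the other measurement outcomes and can be drawn in advance. By Lemma 1 and Markov's inequality, their sum is at most $2mD$ with probability at least $1/2$. This proves the second claim. ∎

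## Appendix B: An epoch erases little

We prove Lemma 3. The corridor is fixed, so we omit its label.

### 1. Writable access

For $0\le t\le\ell$, let $B_t$ project onto the states in which the key qubits $t+1,\dots,\ell$ are all in the state $|+\rangle$. Then $B_0\le\dots\le B_\ell=1$. Set $\Lambda_0=B_0$ and $\Lambda_t=B_t-B_{t-1}$, and define

$$d=\sum_{t=0}^\ell t\,\Lambda_t,\qquad G=1-\frac d\ell=\frac1\ell\sum_{t=0}^{\ell-1}B_t.$$

The operator $d$ gives the position of the last key qubit that has been disturbed.

Let $E_v$ be the unitary of step $v$ in a marked corridor, and let $Y_v$ be the subsequent operation of the agent. In an unmarked corridor, the last step is the identity. Thus

$$W_0=Y_\ell E_\ell\cdots Y_1E_1,\qquad W_1=E_{\ell+1}W_0.$$

Each $E_v$ is Hermitian and acts on no key qubit beyond the $v$-th. Each $Y_v$ commutes with all $B_t$.

The operator $E_v-1$ vanishes unless the agent is on track in step $v$. For $v>t$, this requires the key qubits $t+1,\dots,v-1$ to agree with the corresponding action registers. On the range of $B_t$, this event has probability $2^{-(v-1-t)}$. Hence

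$$\|(E_v-1)B_t\|\le2\cdot2^{-(v-1-t)/2}\qquad(t<v\le\ell+1).\tag{B1}$$

Taking $v=\ell+1$ gives

$$\|(E_{\ell+1}-1)G\|\le\frac2\ell\sum_{i\ge1}2^{-i/2}<\frac5\ell.$$

The second inequality of Eq. (9) therefore holds with $10/\ell$ in place of $\epsilon$.

For the first inequality, we consider the reversed epoch

$$W_0^\dagger=E_1Y_1^\dagger\cdots E_\ell Y_\ell^\dagger .$$

It applies each step before the steps that reveal the required key bits. Let $H_v$ be this product with $E_{v+1},\dots,E_\ell$ replaced by the identity, so that $H_\ell=W_0^\dagger$. In $H_v-H_{v-1}$, only operations of the agent stand to the right of the factor $E_v-1$. Therefore

$$\|(H_v-H_{v-1})B_t\|\le\|(E_v-1)B_t\|.$$

Let $t'>t$. The operator $H_{t'-1}$ commutes with $B_{t'-1}$, so $\Lambda_{t'}H_{t'-1}B_t=0$. Telescoping from $H_{t'-1}$ to $H_\ell$ and using Eq. (B1), we find

$$\|\Lambda_{t'}W_0^\dagger\Lambda_t\|\le\sum_{v\ge t'}2\cdot2^{-(v-1-t)/2}\le10\cdot2^{-(t'-t)/2}.\tag{B2}$$

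For $t'\le t$, the same block has norm at most $1$.

Now put $X=2^{d/4}\,W_0^\dagger\,2^{-d/4}$. Its block $(t',t)$ has norm at most $10\cdot2^{-(t'-t)/4}$ for $t'>t$, and at most $2^{-(t-t')/4}$ otherwise. The norm of each block diagonal of $X$ is the largest norm of a block on it. Summing over the diagonals gives

$$\|X\|\le1+11\sum_{i\ge1}2^{-i/4}<64.$$

The inequality $X^\dagger X\le2^{12}$ is equivalent to

$$W_0\,2^{d/2}\,W_0^\dagger\le2^{12+d/2}.$$

The logarithm is operator monotone: $0<A\le A'$ implies $\log A\le\log A'$ [23]. Since $W_0$ is unitary, we obtain $W_0\,d\,W_0^\dagger\le d+24$, and thus

$$W_0^\dagger\,d\,W_0\ge d-24.\tag{B3}$$

Equivalently, $W_0^\dagger GW_0\le G+24/\ell$. Since $24/\ell\le48/L$, Eq. (9) follows.

### 2. Fresh access

Take $G=|+\rangle\langle+|$. The epoch is diagonal in the key, so

$$W_a=\sum_\kappa|\kappa\rangle\langle\kappa|\otimes W_{a,\kappa}.$$

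Here $W_{a,\kappa}$ alternates between appending a percept in a basis state and applying a unitary of the agent. The percept sequence is $(\kappa,a)$. Cancelling the factors from the last step to the first gives

$$W_{a,\kappa}^\dagger W_{b,\kappa'}=\delta_{ab}\,\delta_{\kappa\kappa'}.$$

There are $\lambda/2$ keys, and hence $W_a^\dagger GW_b=(2/\lambda)\,\delta_{ab}$. This implies Eq. (9). ∎

## Appendix C: The progress bound

We prove Lemma 4. We purify the agent, the keys and the noise, and we may assume that exactly $q$ epochs are played. For marks $\mathbf x=(x_1,\dots,x_J)$, let $\Psi_i^{\mathbf x}$ be the joint state when the first action of epoch $i$ is handed over. Let $\Psi_{q+1}^{\mathbf x}$ be the final state. Note that $\epsilon\le24$.

### 1. One epoch

Let $\Pi_c$ project onto the first action being $c$, and let $\Omega_c$ project onto the states in which no noise record equals $c$. Let $G_c$ be the operator $G$ acting on the key of $c$. Define

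$$\Gamma_c=\Omega_cG_c,\qquad P_c=\Omega_c\Pi_c,\qquad w_c(\mathbf x)=\sum_{i=1}^q\|P_c\Psi_i^{\mathbf x}\|^2.$$

The operations of the agent commute with $\Gamma_c$ and $\Omega_c$. Epoch $i$ lowers the expectation of $\Omega_c$ by $\gamma\|P_c\Psi_i^{\mathbf x}\|^2$, and the $P_c$ are mutually orthogonal. Therefore

$$w_c(\mathbf x)\le1/\gamma,\qquad\sum_cw_c(\mathbf x)\le q.\tag{C1}$$

Let $\mathcal E_{\mathbf x}$ be the isometry of an epoch, including the noise. It commutes with every $\Pi_e$, because the environment holds the first action throughout. For $e\ne c$, an epoch in corridor $e$ neither touches the key of $c$ nor records $c$. Thus

$$\Gamma_c\,\mathcal E_{\mathbf x}\Pi_e=\mathcal E_{\mathbf x}\Pi_e\,\Gamma_c\qquad(e\neq c).\tag{C2}$$

For corridor $c$ itself, define

$$M_c=P_c\big[G_c+\epsilon-(1-\gamma)W_0^\dagger G_cW_0\big].$$

This operator depends on the epoch, which we suppress in the notation. By Lemma 3, $0\le M_c\le25P_c$.

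For any marks $\mathbf x$ and $\mathbf y$, we have $\Pi_c\,\mathcal E_{\mathbf x}^\dagger\Gamma_c\mathcal E_{\mathbf y}=(1-\gamma)P_cW_a^\dagger G_cW_b$, where $a$ and $b$ indicate whether $c$ is marked in $\mathbf x$ and $\mathbf y$. Lemma 3 then gives

$$\Pi_c\big(\mathcal E_{\mathbf x}^\dagger\Gamma_c\mathcal E_{\mathbf y}-\Gamma_c\big)=-M_c+P_cRP_c\qquad\text{for some }R\text{ with }\|R\|\le2\epsilon.\tag{C3}$$

Take $\mathbf y=\mathbf x$ and sum over the epochs. The expectation of $\Gamma_c$ starts at $1$ and stays nonnegative, so Eqs. (C2) and (C3) imply

$$\sum_{i=1}^q\langle\Psi_i^{\mathbf x}|M_c|\Psi_i^{\mathbf x}\rangle\le1+2\epsilon\,w_c(\mathbf x).\tag{C4}$$

### 2. Two environments

Let $\mathbf x$ and $\mathbf x'$ differ exactly in wing $j$, where they mark the corridors $c$ and $c'$. Write $\Psi_i$ and $\Psi_i'$ for the corresponding states, and set

$$Z_i=\langle\Psi_i|\Gamma_c\Gamma_{c'}|\Psi_i'\rangle .$$

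Then $Z_1=1$. In corridors other than $c$ and $c'$, the two environments agree, and by Eq. (C2) these corridors do not change $Z_i$. In corridor $c$, the contraction $\Gamma_{c'}$ passes through the epoch and commutes with $M_c$ and $P_c$. The same holds with $c$ and $c'$ exchanged. Eq. (C3) therefore gives

$$|Z_{i+1}-Z_i|\le\sum_{e\in\{c,c'\}}\Big(\|M_e^{1/2}\Psi_i\|\,\|M_e^{1/2}\Psi_i'\|+2\epsilon\,\|P_e\Psi_i\|\,\|P_e\Psi_i'\|\Big).$$

We sum over $i$ with the Cauchy–Schwarz inequality. For $e=c$, we use Eq. (C4) for $\Psi_i$ and $M_c\le25P_c$ for $\Psi_i'$. Since $\sqrt{2\epsilon}<7$, these terms contribute at most

$$5\sqrt{(1+2\epsilon w_c(\mathbf x))\,w_c(\mathbf x')}+2\epsilon\sqrt{w_c(\mathbf x)\,w_c(\mathbf x')}\le12\sqrt{(1+2\epsilon w_c(\mathbf x))\,w_c(\mathbf x')}.$$

The terms with $e=c'$ obey the same bound with the two environments exchanged.

We now pass from $Z=Z_{q+1}$ to the distance between the final states $\Psi$ and $\Psi'$. Put $\delta=\Psi-\Psi'$ and $H=\Gamma_c\Gamma_{c'}$, so that $0\le H\le1$. Then

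$$2-2\operatorname{Re}Z=\langle\delta|H|\delta\rangle+\langle\Psi|1-H|\Psi\rangle+\langle\Psi'|1-H|\Psi'\rangle\ge\tfrac12\|\delta\|^2,$$

because the last two terms sum to at least $\frac12\langle\delta|1-H|\delta\rangle$. Hence $\|\delta\|^2\le4|1-Z|$, and

$$\|\delta\|^2\le48\sqrt{(1+2\epsilon w_c(\mathbf x))\,w_c(\mathbf x')}+48\sqrt{(1+2\epsilon w_{c'}(\mathbf x'))\,w_{c'}(\mathbf x)}.\tag{C5}$$

This also holds for $\mathbf x=\mathbf x'$, where $\delta=0$.

### 3. Averaging

Choose $\mathbf x$ uniformly, and obtain $\mathbf x'$ by drawing the mark of wing $j$ again, independently. Let

$$q_j=\mathbb E\sum_{x=1}^Nw_{(j,x)}(\mathbf x).$$

By Eq. (C1), we have $\sum_jq_j\le q$ and $\mathbb E\,w_c(\mathbf x)\le\min\{q_j,1/\gamma\}$. The corridor $c$ is independent of $\mathbf x'$, so $\mathbb E\,w_c(\mathbf x')=q_j/N$. Eq. (C5), symmetry and the Cauchy–Schwarz inequality give

$$\mathbb E\|\delta\|^2\le96f(q_j),\qquad f(y)=\sqrt{\frac yN\big(1+2\epsilon\min\{y,1/\gamma\}\big)}.$$

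In the environment with marks $\mathbf x'$, the guess for wing $j$ equals $x_j$ with probability at most $1/N$. The probabilities of any event in two pure states differ by at most the norm of their difference. The guess for wing $j$ in the environment with marks $\mathbf x$ is therefore correct with probability at most

$$\frac1N+\mathbb E\|\delta\|\le\frac1N+10\sqrt{f(q_j)}.$$

The function $f$ is increasing. It is also concave, being a minimum of geometric means of nonnegative affine functions. Thus $\sqrt f$ is increasing and concave as well. Averaging over $j$ gives the bound $1/N+10\sqrt{f(q/J)}$, which is Eq. (10). ∎
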